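# Smooth multivariate orthogonal series estimates for arbitrary random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every probability measure on $[0,1]^d$, and in particular for the empirical design measure, we construct an orthonormal basis of locally supported splines with any prescribed number of continuous derivatives and vanishing moments. The bounds on the supports and the Bernstein inequalities for the derivatives do not depend on the measure. This answers a question of Kohler (2008).

Thresholding the empirical coefficients along trees gives a smooth regression estimate. It satisfies an oracle inequality with respect to all spline spaces of the prescribed degree and smoothness on dyadic partitions. The inequality has leading constant $1+\epsilon$, contains no logarithmic factor, and holds for every design distribution on the cube.

*AMS classification:* Primary 62G08; secondary 42C40.

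*Key words and phrases:* design adapted wavelets, $L_2$ error, oracle inequality, orthogonal series estimates, rate of convergence, splines.

## 1 Introduction

**1.1 Nonparametric regression.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $\mu_n$ for the empirical measure of $X_1,\dots,X_n$. We want to recover $m(x)=\mathbf E\{Y|X=x\}$ from the sample, and we judge an estimate $m_n$ by $\int|m_n-m|^2d\mu$. The measure $\mu$ is unknown. It may have atoms or live on a set of low dimension.

**1.2 Orthonormal series estimates.** In a system which is orthonormal in $L_2(\mu_n)$, penalized least squares reduces to thresholding of empirical coefficients. Kohler (2008) used Haar functions adapted to $\mu_n$ in this way. For bounded $m$ and sub-Gaussian errors, his Theorem 1 states that the truncated hard thresholding estimate satisfies

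$$\mathbf E\int|m_n-m|^2d\mu\le4\min_\pi\Big\{c\log(n)\frac{|\pi|}n+\inf_{f\in\mathcal G_c\circ\pi}\int|f-m|^2d\mu\Big\}+\frac{c'}n.\tag1$$

Here $\pi$ runs through the dyadic partitions of depth at most $\lceil\log_2(n)/d\rceil$, and $\mathcal G_c\circ\pi$ consists of the functions which are constant on the cells of $\pi$.

This estimate is discontinuous, and (1) does not exploit smoothness beyond Lipschitz continuity. Remark 6 of that paper poses an open problem: do orthogonal systems of *smooth* functions, with better approximation properties, exist for general multivariate designs?

**1.3 Description of the main results.** Theorem 1 below provides such a system. Its functions are $r$ times continuously differentiable, exactly orthonormal and locally supported. The problem has to be read quantitatively, since jumps can always be rounded off between design points. Our functions are smooth nearly on the scale of their supports, uniformly in $n$ and in the design.

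The main result, Theorem 2, improves (1) as follows.

- Piecewise constants are replaced by $C^r$ splines of any degree $M>r$, on dyadic partitions of any depth, and the estimate itself is of class $C^r$.
- The factor $\log n$ disappears.
- The factor $4$ becomes $1+\epsilon$.

The assumptions are those of (1), and the comparison class of (1) is covered by $M=0$, $r=-1$. We deduce the minimax rate for every Hölder exponent $p\le M+1$, and adaptation to the dimension of the support of $\mu$. For regular designs the derivatives of the estimate converge as well.

The construction uses auxiliary random numbers, and we threshold along trees instead of term by term. The constants are very large, so the contribution is a theoretical one.

**1.4 Discussion of related results.** The orthonormal wavelets for arbitrary measures that we know of are built from discontinuous pieces. Examples are unbalanced Haar functions (Girardi and Sweldens (1997)), piecewise polynomial systems (Kohler (2003), Rahm, Sawyer and Wick (2021)), and their discrete counterparts (Harbrecht and Multerer (2022)).

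Smooth constructions give up orthogonality or restrict the measure. The lifted wavelets of Delouille, Simoens and von Sachs (2004) are biorthogonal. The warped wavelets of Kerkyacharian and Picard (2004) are univariate, and their regularity depends on the design. For doubling measures, Auscher and Hytönen (2013) obtain Hölder continuous orthonormal wavelets with exponential decay, and the preprint [21] obtains smooth frames. Empirical measures need not have a bounded doubling constant.

On the statistical side, Binev et al. (2005) treat piecewise constant estimates for arbitrary design. Chatterjee and Goswami (2021) treat piecewise polynomials on a lattice. Xu, Ghosh and Tan (2026) obtain the factor $1+\epsilon$ for piecewise constant trees under arbitrary design; their partitions need not be dyadic, and in that respect their result is more general than ours. All these estimates are discontinuous, and the bounds contain logarithms. For truncated least squares on a single linear space, the logarithm was removed by Mourtada, Vaškevičius and Zhivotovskiy (2021).

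Several ideas below are borrowed.

- Gaining orthogonality by adding auxiliary functions goes back to the intertwining technique of Donovan, Geronimo and Hardin (1996).
- Householder reflections are a standard tool for completing wavelet bases.
- Random positions of boundaries are used as in Nazarov, Treil and Volberg (2003).
- The link between thresholding and tree pruning is described in Donoho (1997), and weighted union bounds over models in Barron, Birgé and Massart (1999).
- Lemma 2 combines Gaussian change of measure, as in Oliveira (2016), with the Cauchy–Binet averaging familiar from volume sampling.

**1.5 Notation.** Put $\Omega=[0,1]^d$. Dyadic cubes are half-open, except at the upper boundary of $\Omega$. Let $\Pi$ be the set of partitions obtained from $\{\Omega\}$ by finitely many subdivisions of a cube into $2^d$ equal cubes.

We fix integers $M\ge0$ and $-1\le r<M$, and a number $0<\eta\le1$. Let $\mathcal P$ be the space of polynomials of degree at most $M$ in each variable. Let $\mathcal S\circ\pi$ be the space of all $f\in C^r(\Omega)$ which agree on each cell of $\pi$ with an element of $\mathcal P$. For $r=-1$ no continuity is required.

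We write $V|_A$ for the space of restrictions to $A$, and $\|\cdot\|_n$ for the norm of $L_2(\mu_n)$. Unless stated otherwise, $c$ denotes constants depending only on $d,M,\eta$.

**1.6 Outline.** Section 2 constructs the system. Section 3 defines the estimate and states its error bounds. Section 4 contains the proofs.

## 2 A smooth multivariate orthonormal system in $L_2(\mu_n)$

Let $\nu$ be any probability measure on $\Omega$; later $\nu=\mu_n$. Our spaces consist of functions defined everywhere on $\Omega$, while orthogonality and $\langle\cdot,\cdot\rangle$ refer to $\nu$. An orthonormal basis of $V$ is a subset of $V$ which is an orthonormal basis of the image of $V$ in $L_2(\nu)$. We put $V\ominus W=\{f\in V:f\perp W\}$.

The plan is to cut functions into pieces with a smooth partition of unity. If $\nu$ has a gap around a cube, we cut there and the pieces are orthogonal. Otherwise there are many independent functions nearby, and these are used to cancel the inner products of the pieces. Every cut raises the local dimension, but random placement of the cuts keeps it bounded on average.

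**Cubes and weights.** Put $\kappa=4\cdot16^d$ and $\rho=2^{d+2}\kappa$. Let $w_*$ and $K$ be the smallest powers of two with

$$w_*\ge9^d(M+1)^d,\qquad K\ge2^{d+7}\rho^3,\qquad K^\eta\ge\rho .$$

Let $\mathcal Q_j$ be the partition of $\Omega$ into cubes of side $h_j=K^{-j}$, ordered lexicographically. We call $j$ the level of these cubes, and put $S_j=\mathcal S\circ\mathcal Q_j$.

For $P,Q\in\mathcal Q_j$ let $\ell(P,Q)$ be the sup-distance of their centres divided by $h_j$. They are *neighbours* if $\ell(P,Q)\le1$. Let $\Delta_Q(x)$ be the sup-distance from $x\in\Omega$ to $Q$, and put

$$\tilde Q=\{\Delta_Q\le h_j/4\},\qquad Q^*=\bigcup_{\ell(P,Q)\le4}P .$$

Then $\tilde P$ meets $\tilde Q$ only if $P,Q$ are neighbours, and $\tilde P\subseteq Q^*$ if $\ell(P,Q)\le3$. Moreover $Q^*\subseteq P^*$ if $P$ is an ancestor of $Q$.

For $j\ge1$ let $\omega_j=h_j/(K4^{\lceil\log_2j\rceil})$, and let $u_j$ be uniformly distributed on $\{0,\omega_j,\dots,h_j/4-\omega_j\}$. The $u_j$ are independent of each other and of the data. The *window* of $Q\in\mathcal Q_j$ is

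$$Z_Q=\{u_j\le\Delta_Q\le u_j+\omega_j\}\subseteq\tilde Q,$$

and its weight is defined recursively by

$$w_Q=\max\big(\{w_*\}\cup\{\rho w_P:\ P\in\mathcal Q_i,\ 1\le i<j,\ Z_P\cap Q^*\ne\emptyset\}\big).\tag2$$

For $P\in\mathcal Q_j$, $j\ge0$, put

$$\mathcal N(P)=\{Q\in\mathcal Q_{j+1}:\tilde Q\cap P^*\neq\emptyset\},\qquad v_P=\sum_{Q\in\mathcal N(P)}w_Q .$$

None of these objects depends on $\nu$.

**Cut-off functions.** Let $g\in C^M(\mathbb R)$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $g(t)$ proportional to $\int_t^1s^M(1-s)^Mds$ in between. For $Q=Q^{(1)}\times\dots\times Q^{(d)}\in\mathcal Q_j$, $j\ge1$, put $N_Q=(4K)^d\kappa w_Q$ and $\tau_Q=\omega_j/N_Q$. For $0\le i<N_Q$ define

$$\beta_{Q,i}(x)=\prod_{k=1}^dg\Big(\frac{\operatorname{dist}(x^{(k)},Q^{(k)})-u_j}{\tau_Q}-i\Big),\qquad b_{Q,i}=\beta_{Q,i}(1-\beta_{Q,i}).$$

The function $b_{Q,i}$ is nonzero exactly on the shell $\{i\tau_Q<\Delta_Q-u_j<(i+1)\tau_Q\}$. These shells are disjoint subsets of $Z_Q$. On a box which misses $Z_Q$, each $\beta_{Q,i}$ is identically $0$ or identically $1$.

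Call $Q$ *rich* if all its shells have positive $\nu$-measure, and in that case put $\beta_Q=\beta_{Q,0}$. Otherwise call $Q$ *poor*, take the first shell $i$ of measure zero, and put $\beta_Q=\beta_{Q,i}$ and $I_Q=\{i\}$. On each level define $\chi_Q=\beta_Q\prod_{Q'<Q}(1-\beta_{Q'})$. Then $\chi_Q$ vanishes outside $\tilde Q$, and

$$\sum_{Q\in\mathcal Q_j}\chi_Q=1,\qquad \chi_Q\chi_{Q'}=0\quad\nu\text{-a.e. if }Q<Q'\text{ and }Q\text{ is poor}.\tag3$$

The first relation holds because $\beta_Q=1$ on $Q$, and the second because $\chi_Q\chi_{Q'}\le\beta_Q(1-\beta_Q)$.

Let $Q\in\mathcal Q_j$ be rich. At most $(4K)^d$ of the functions $\chi_{Q'}$, $Q'\in\mathcal Q_{j+1}$, are nonzero on $\tilde Q$. By the pigeonhole principle we can choose $Q^+\in\mathcal Q_{j+1}$ and a set $I_Q$ of $\kappa w_Q$ indices such that $\chi_{Q^+}b_{Q,i}\ne0$ in $L_2(\nu)$ for all $i\in I_Q$. Put

$$R_Q=\operatorname{span}\{b_{Q,i}:i\in I_Q\}.$$

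Since the shells are disjoint, both $R_Q$ and $\chi_{Q^+}R_Q$ have dimension $\kappa w_Q$ in $L_2(\nu)$. For poor $Q$ put $R_Q=\{0\}$. The cube $\Omega$ counts as poor, with $\chi_\Omega=1$.

All basis functions will lie in the spaces given by $U_0=G_0=\mathcal P$ and

$$G_j=U_{j-1}+S_j,\qquad U_j=\sum_{Q\in\mathcal Q_j}(\chi_QG_j+R_Q).\tag4$$

**Lemma 1.** *For $j\ge1$ and $Q\in\mathcal Q_j$ we have $\dim G_j|_{Q^*}\le w_Q$ and $\mathbf Ew_Q^3\le2w_*^3$.*

**The orthonormal functions.** Call a cube *isolated* if all its neighbours, itself included, are poor. Let $V_\Omega=\mathcal P$, and let $\Psi_\circ$ be an orthonormal basis of $\mathcal P$. Given the spaces $V_P$, $P\in\mathcal Q_{j-1}$, put $V_{j-1}=\sum_PV_P$ and $F=V_{j-1}+S_j$, and proceed in three steps.

*Step 1: cutting.* For neighbours $Q<Q'$ in $\mathcal Q_j$ take an orthonormal basis $f_1,\dots,f_t$ of $F$ with respect to the measure $\chi_Q\chi_{Q'}d\nu$. By (3), $t=0$ if $Q$ is poor. Choose $\zeta_1,\dots,\zeta_t\in R_Q$ so that the $\zeta$'s of all pairs together are orthonormal, and are orthogonal to $\chi_{Q''}G_j$ for every $Q''\in\mathcal Q_j$. For $f\in F$ put

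$$z_{QQ'}(f)=-z_{Q'Q}(f)=\sum_{l=1}^t\zeta_l\int\chi_Q\chi_{Q'}ff_l\,d\nu,\qquad J_Qf=\chi_Qf+\sum_{\ell(Q',Q)=1}z_{QQ'}(f).\tag5$$

*Step 2: partners.* For each non-isolated $P\in\mathcal Q_{j-1}$ fix a rich neighbour $P'$ and an orthonormal basis of $V_P$. Let $\mathcal E$ be the union of these bases. To each $e$ in the basis of $V_P$ assign a partner $e'\in\chi_{(P')^+}R_{P'}$, which we say is *placed in* $(P')^+$. The partners are chosen orthonormal, and orthogonal to $\chi_QF$ for every $Q\in\mathcal Q_j$. Define

$$V_Q=J_QF+\operatorname{span}\{e':e'\text{ is placed in }Q\}\qquad(Q\in\mathcal Q_j).$$

*Step 3: wavelets.* For isolated $P\in\mathcal Q_{j-1}$ put $H_P=\sum_QJ_QV_P$. For $Q\in\mathcal Q_j$ put $E_Q=J_QF\ominus\sum_{P\text{ isolated}}J_QV_P$. For $P\in\mathcal Q_{j-1}$ let $\Psi_P$ consist of the functions

$$f-\sum_{e\in\mathcal E}\langle f,e\rangle(e-e'),\tag6$$

where $f$ runs through orthonormal bases of the spaces $E_Q$ with $Q\subseteq P$. If $P$ is isolated, add to $\Psi_P$ an orthonormal basis of $H_P\ominus V_P$.

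All choices are made by fixed rules, such as least index and Gram–Schmidt. For $\nu=\mu_n$ they are then measurable in the data.

**Theorem 1.** *For every $\nu$ and every value of $(u_j)$ the choices above are possible. The set $\Psi_\circ$ and the sets $\Psi_P$ together form an orthonormal basis of $L_2(\nu)$. For $P\in\mathcal Q_j$, $j\ge0$, the following hold.*

*(a) The functions in $\Psi_P$ belong to $U_{j+1}$, vanish outside $P^*$, and are orthogonal to $S_j\supseteq\mathcal P$.*

*(b) $|\Psi_P|\le\dim U_{j+1}|_{P^*}\le(\kappa+1)v_P$. Moreover $9K^d\le v_P\le ch_j^{-\eta}$ and $\mathbf Ev_P^3\le c$.*

*(c) Every $f\in\operatorname{span}\Psi_P$ is a $C^r$ spline of degree at most $c(j+1)$ on a dyadic grid of mesh at least $h_j/(c(j+1)^2v_P)$, and*

$$\|\partial^\alpha f\|_\infty\le\Big(\frac{c\,(j+1)^4v_P}{h_j}\Big)^{|\alpha|}\|f\|_\infty\qquad(|\alpha|\le r).\tag7$$

Lemma 1 and Theorem 1 are proved in Section 4.

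## 3 Rate of convergence

We make the following assumptions, with constants $\sigma,L>0$.

**(A1)** $X\in\Omega$ almost surely.

**(A2)** $\mathbf E\{e^{t(Y-m(X))}|X\}\le e^{\sigma^2t^2/2}$ almost surely, for all $t\in\mathbb R$.

**(A3)** $|m|\le L$ on $\Omega$.

These are the assumptions of Kohler (2008), with the sub-Gaussian condition in an equivalent form.

A *tree* is a finite, possibly empty, set $T\subseteq\bigcup_j\mathcal Q_j$ which contains the ancestors of each of its members. Let $\partial T$ be the set of maximal cubes of $\bigcup_j\mathcal Q_j$ not belonging to $T$. For a set $B$ of cubes write $v(B)=\sum_{P\in B}v_P$ and $\Psi_B=\bigcup_{P\in B}\Psi_P$.

Take the system of Section 2 with $\nu=\mu_n$. It has at most $n$ members. Put $\hat a_\psi=\frac1n\sum_{i=1}^nY_i\psi(X_i)$, and for $\lambda>0$ define

$$\hat T\in\arg\max_T\Big\{\sum_{\psi\in\Psi_T}\hat a_\psi^2-\frac\lambda nv(T)\Big\},\qquad\tilde m_n=\sum_{\psi\in\Psi_\circ\cup\Psi_{\hat T}}\hat a_\psi\psi.\tag8$$

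Ordinary truncation would destroy smoothness. We therefore fix $\phi\in C^\infty(\mathbb R)$ with $0\le\phi'\le1$, $|\phi|\le2L$ and $\phi(t)=t$ on $[-L,L]$, and put

$$m_n=\phi\circ\tilde m_n\in C^r(\Omega).$$

Expectations below are over the data and the $u_j$.

**Theorem 2.** *Let $0<\epsilon\le1$. There are constants $c_1=c_1(d,M,\eta,\epsilon)$ and $c_2=c_2(d,M,\eta)$ with the following property. For all $\lambda\ge c_1(\sigma^2+L^2)$, all $n\ge1$ and all distributions satisfying (A1)–(A3),*

$$\mathbf E\int|m_n-m|^2d\mu\le\inf_{\pi\in\Pi}\Big\{c_2\lambda\frac{|\pi|}n+(1+\epsilon)\inf_{f\in\mathcal S\circ\pi}\int|f-m|^2d\mu\Big\}\tag9$$

*and*

$$\mathbf E\int|m_n-m|^2d\mu\le\inf_T\Big\{c_2\lambda\frac{|T|+1}n+(1+\epsilon)\sum_{P\in\partial T}\inf_{f\in\mathcal P}\int_{P^*}|f-m|^2d\mu\Big\}.\tag{10}$$

In (10) the local polynomials need not fit together, which makes this form convenient for deriving rates.

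**Definition 1.** Let $p=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. A function $f\in C^k$ is *$(p,C)$-smooth* if $|\partial^\alpha f(x)-\partial^\alpha f(z)|\le C\|x-z\|^\gamma$ for all $x,z$ and all $|\alpha|=k$.

**Corollary 1.** *In the setting of Theorem 2, let $m$ be $(p,C)$-smooth with $p\le M+1$. Let $0<s\le d$, and suppose that for each $j$ at most $C_0h_j^{-s}$ cubes of $\mathcal Q_j$ have positive $\mu$-measure. Then, with $c_3=c_3(d,M,\eta,s,C_0)$,*

$$\mathbf E\int|m_n-m|^2d\mu\le c_3\Big(C^{2s/(2p+s)}\Big(\frac\lambda n\Big)^{2p/(2p+s)}+\frac\lambda n\Big).$$

**Proof.** Let $j\ge0$ be minimal with $C^2h_j^{2p+s}\le\lambda/n$. Let $T$ be the tree of all cubes $P$ of level below $j$ with $\mu(P^*)>0$. Then $|T|\le9^dC_0\sum_{i<j}h_i^{-s}$.

A cube $P\in\partial T$ either has $\mu(P^*)=0$ or has level $j$. Each point lies in at most $9^d$ sets $P^*$ of level $j$. Hence Taylor's formula bounds the sum in (10) by $cC^2h_j^{2p}\le c\lambda h_j^{-s}/n$. It remains to note that $h_j^{-s}\le1+K^s(nC^2/\lambda)^{s/(2p+s)}$. □

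Every design satisfies the hypothesis with $s=d$ and $C_0=1$. The resulting rate $n^{-2p/(2p+d)}$ is optimal by Stone (1982). The estimate uses none of $p,C,s$.

The next result, proved in Section 4.4, uses the quantitative smoothness of the system.

**Corollary 2.** *Assume (A1)–(A3), and let $\mu$ have a density which is bounded away from zero and infinity on $\Omega$. Let $m$ be $(p,C)$-smooth, where $p\le M+1$ and $(1+\eta)^2d<2p+d$. If $\lambda$ is a sufficiently large constant, then for $|\alpha|\le r$ with $|\alpha|<p$,*

$$\int_\Omega|\partial^\alpha\tilde m_n-\partial^\alpha m|^2dx=O_{\mathbf P}\Big((\log n)^{8|\alpha|}\,n^{-2(p-(1+\eta)^2|\alpha|)/(2p+d)}\Big).$$

For small $\eta$ the exponent is arbitrarily close to Stone's optimal exponent $2(p-|\alpha|)/(2p+d)$.

**Remark 1.** Although smooth, the estimate adapts to jumps. Let $d=1$, let $\mu$ have a bounded density, and let $m$ be $(p,C)$-smooth between finitely many points, with $p\le M+1$. Add to the tree in the proof of Corollary 1 all cubes $P$ of level below $\lceil\log_Kn\rceil$ for which $P^*$ contains one of these points. This adds $O(\log n)$ cubes. The sets $P^*$, $P\in\partial T$, which contain such a point have total measure $O(1/n)$, and $\sum_{P\in\partial T}\mu(P^*)=O(1)$. So (10) again gives the rate $n^{-2p/(2p+1)}$.

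**Remark 2.** We do not know whether the factor $(j+1)^4v_P$ in (7), or the auxiliary randomization, can be avoided for arbitrary measures.

## 4 Proofs

### 4.1 Proof of Lemma 1

Fix $Q\in\mathcal Q_j$. For $i<j$ the box $Q^*$ has sides at most $9h_j<h_i/2$. So it meets $\tilde P$ for at most $2^d$ cubes $P\in\mathcal Q_i$, and $Q^*\subseteq P^*$ for each of them.

We prove the dimension bound by induction on $j$. If no window of level $l$ meets $Q^*$, then on $Q^*$ all $\chi_P$ of that level are constant and all $R_P$ vanish. Hence $U_l|_{Q^*}=G_l|_{Q^*}$. If this is so for all $1\le l<j$, then $G_j|_{Q^*}=S_j|_{Q^*}$, which has dimension at most $w_*$.

Otherwise let $i<j$ be the last level at which a window meets $Q^*$. Let $w$ be the largest $w_P$ among the cubes $P\in\mathcal Q_i$ whose window does so. Then $G_j|_{Q^*}=(U_i+S_j)|_{Q^*}$, and $\dim G_i|_{Q^*}\le w$ by the induction hypothesis. From (4) and (2),

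$$\dim G_j|_{Q^*}\le2^dw+2^d\kappa w+w_*\le\rho w\le w_Q.$$

For the moment bound let $P\in\mathcal Q_i$, $1\le i<j$. The function $\Delta_P$ maps $Q^*$ into an interval of length $9h_j$. So at most $9h_j/\omega_i+2$ of the $h_i/(4\omega_i)$ values of $u_i$ make $Z_P$ meet $Q^*$, and

$$\mathbf P\{Z_P\cap Q^*\ne\emptyset\}\le36K^{i-j}+\frac8{Ki^2}.$$

The sum of these bounds over $i<j$ is at most $64/K$. The event depends only on $u_i$, whereas $w_P$ depends only on $u_1,\dots,u_{i-1}$. Bounding the maximum of the cubed terms in (2) by their sum, we get by induction

$$\mathbf Ew_Q^3\le w_*^3+\rho^3\cdot2^d\cdot\frac{64}K\cdot2w_*^3\le2w_*^3.\qquad\square$$

### 4.2 Proof of Theorem 1

We show by induction that the spaces $V_Q$, $Q\in\mathcal Q_j$, are mutually orthogonal, that their sum $V_j$ contains $S_j$, and that

$$V_Q\subseteq\chi_QG_j+\sum_{\ell(Q',Q)\le1}R_{Q'},\qquad\dim V_Q\le2\dim G_j|_{\tilde Q}.\tag{11}$$

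This is clear for $j=0$. Assume it for $j-1$. Then $V_{j-1}\subseteq U_{j-1}$, and so $F\subseteq G_j$.

*Step 1 is possible.* Choose the $\zeta$'s one after another, and consider one which is to lie in $R_Q$. It vanishes outside $\tilde Q$. By Lemma 1, orthogonality to the spaces $\chi_{Q''}G_j$ imposes at most $3^dw_Q$ linear conditions.

Among the other $\zeta$'s, only those taken from $R_{Q''}$ with $\ell(Q'',Q)\le1$ matter. They belong to at most $9^d$ pairs, and each such pair has $t\le\dim G_j|_{\tilde Q''}\le w_Q$. Since $(3^d+9^d)w_Q<\kappa w_Q$, some element of $R_Q$ of norm one satisfies all conditions.

*Step 2 is possible.* Choose the partners one after another, and consider one which is to lie in $\chi_QR_{P'}$, where $Q=(P')^+$. It vanishes outside $\tilde Q\cap\tilde P'$. Put $w=w_{P'}$.

By (11), $V_P$ vanishes on $\tilde P'$ unless $\ell(P,P')\le2$. In that case $\dim V_P\le2w$ by (11) and Lemma 1. Also $\dim S_j|_{\tilde Q}\le w$. Therefore orthogonality to all $\chi_{Q''}F$ imposes at most $3^d(2\cdot5^d+1)w$ conditions.

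Partners which are nonzero on $\tilde P'$ also stem from cubes $P$ with $\ell(P,P')\le2$, so there are at most $2\cdot5^dw$ of them. The total number of conditions is at most $3\cdot15^dw<\kappa w$, as required.

*The induction step.* For distinct neighbours $Q,Q'$ and $f,f'\in F$, Parseval's identity gives

$$\langle z_{QQ'}(f),z_{QQ'}(f')\rangle=\int\chi_Q\chi_{Q'}ff'\,d\nu.$$

The terms $z$ of different unordered pairs are orthogonal to each other and to all $\chi_{Q''}F$. Since $z_{Q'Q}=-z_{QQ'}$, we obtain from (3) and (5)

$$\sum_QJ_Qf=f,\qquad\langle J_Qf,J_{Q'}f'\rangle=\begin{cases}\int\chi_Qff'\,d\nu,&Q=Q',\\0,&Q\ne Q'.\end{cases}\tag{12}$$

A partner placed in $Q$ lies in $\chi_QG_j$, because $R_{P'}\subseteq U_{j-1}$. It is therefore orthogonal to all $\zeta$'s, and by its choice to all spaces $J_{Q'}F$. Hence the $V_Q$ are mutually orthogonal, and $V_j\supseteq F\supseteq S_j$.

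The function $J_Qf$ depends only on $f|_{\tilde Q}$. So both summands in the definition of $V_Q$ have dimension at most $\dim G_j|_{\tilde Q}$, and (11) follows.

*The sets $\Psi_P$, $P\in\mathcal Q_{j-1}$, form an orthonormal basis of $V_j\ominus V_{j-1}$.* Let $P$ be isolated. By (11), $V_P\subseteq\chi_PG_{j-1}$. Every $R_{P'}$ of level $j-1$ vanishes on $\tilde P$, and by (3) we have $\chi_P\chi_{P'}=0$ a.e. for $P'\neq P$. Thus $ff'=0$ a.e. whenever $f\in V_P$ and $f'\in V_{P'}$ with $P'\ne P$. By (12), $J_QV_P\perp J_{Q'}V_{P'}$ for all $Q,Q'$.

Put $E=\sum_QE_Q$ and $D=\operatorname{span}\{e':e\in\mathcal E\}$. In $L_2(\nu)$ we now have the orthogonal decomposition

$$V_j=\Big(\bigoplus_{P\text{ isolated}}H_P\Big)\oplus E\oplus D.$$

By the first identity in (12), $V_P\subseteq H_P$ for isolated $P$, and $\mathcal E\subseteq E$.

The functions $e$ and $e'$ together are orthonormal. So

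$$f\mapsto f-\sum_{e\in\mathcal E}\langle f,e-e'\rangle(e-e')$$

is an orthogonal reflection of $E\oplus D$ which exchanges each $e$ with $e'$. It maps $D$ onto $\operatorname{span}\mathcal E$, and hence maps $E$ onto $(E\oplus D)\ominus\operatorname{span}\mathcal E$. On $E$ it is given by (6). Adding the bases of the spaces $H_P\ominus V_P$ proves the claim.

Since $r<M$, the space $S_j$ contains the tensor product B-splines of degree $M$ and mesh $h_j$. Thus $\bigcup_jS_j$ approximates every continuous function uniformly, and the whole system is complete.

*Proof of (a).* Only the statement on supports remains. Let $P\in\mathcal Q_{j-1}$. Functions in $J_QF$ vanish where $\Delta_Q>5h_j/4$. If $P$ is isolated, then $J_QV_P=\{0\}$ unless $\tilde Q$ meets $\tilde P$. So $H_P$ vanishes outside $P^*$.

In (6), $f$ vanishes outside $\tilde P$. If $\langle f,e\rangle\ne0$ with $e\in V_{P''}$, then $\ell(P,P'')\le2$ by (11). Both $e$ and $e'$ vanish outside the union of the sets $\tilde P'$ with $\ell(P',P'')\le1$, and these sets lie in $P^*$.

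*Proof of (b).* Now let $P\in\mathcal Q_j$. The first inequality follows from (a), and the second from (4) and Lemma 1. The bounds on $v_P$ follow from Lemma 1, from $K^d\le|\mathcal N(P)|\le(9K+2)^d$, and from $w_*\le w_Q\le w_*\rho^j\le w_*h_j^{-\eta}$ for $Q\in\mathcal Q_{j+1}$.

*Proof of (c).* By (4), $U_{j+1}\subseteq C^r(\Omega)$. On $P^*$ its elements are sums of products of elements of $S_{j+1}$ and functions $\beta_{Q,i}$ of level at most $j+1$. The latter are constant on $P^*$ unless $Z_Q$ meets $P^*$.

If $Z_Q$ meets $P^*$, then $w_Q\le v_P$. Indeed, either $Q\in\mathcal N(P)$, or $Q$ has level at most $j$. In the second case $Z_Q$ meets some $Q'\in\mathcal Q_{j+1}$ contained in $P^*$, and $w_Q\le w_{Q'}\le v_P$ by (2).

So all relevant $\tau_Q$ are at least $h_j/(c(j+1)^2v_P)$. They are powers of two, and the knots of $\beta_{Q,i}$ are multiples of $\tau_Q$. This gives the mesh. Each level raises the degree in each variable by at most $3^d(2M+1)$.

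Finally, Markov's inequality states that $\|f'\|_\infty\le2k^2\tau^{-1}\|f\|_\infty$ for a polynomial of degree $k$ on an interval of length $\tau$. Applying it on each cell gives (7). □

### 4.3 Proof of Theorem 2

The following lemma passes from $L_2(\mu_n)$ to $L_2(\mu)$ without a logarithmic loss.

**Lemma 2.** *Let $\mathcal F$ be a linear space of measurable functions of dimension $q\ge1$. Let $B>0$ and $0<\theta\le1/2$, and put*

$$\Lambda(\mathcal F)=\frac{\theta n}{B^2}\sup_{f\in\mathcal F}\Big\{(1-\theta)^2\int\min(f^2,B^2)\,d\mu-\|f\|_n^2\Big\}.$$

*Then $\mathbf Ee^{\Lambda(\mathcal F)}\le(e^2/\theta)^q$.*

**Proof.** By rescaling $f$ we may assume $B^2=\theta$. Put $k=\lfloor\theta n\rfloor+q$. If $k>n$, then $\Lambda(\mathcal F)\le(1-\theta)n<q$ and we are done. So let $k\le n$.

Let $\varphi=(\varphi_1,\dots,\varphi_q)^\top$ be a basis of $\mathcal F$, and write $f_y=y^\top\varphi$. Fix $\gamma>0$. For $S\subseteq\{1,\dots,n\}$ put

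$$\Gamma_S=\gamma I+\sum_{i\in S}\varphi(X_i)\varphi(X_i)^\top,$$

and write $\Gamma_l=\Gamma_{\{1,\dots,l\}}$. Let $p_l$ be the density of the normal law $N(0,\Gamma_l^{-1}/2)$, and put $A(y)=\int e^{-f_y^2}d\mu$. Then

$$\mathbf Ep_l(y)=\pi^{-q/2}e^{-\gamma\|y\|^2}A(y)^l\,\mathbf E_y\sqrt{\det\Gamma_l},$$

where under $\mathbf E_y$ the $X_i$ are independent with law $e^{-f_y^2}d\mu/A(y)$.

By the Cauchy–Binet formula, $\det\Gamma_S=\sum_{J\subseteq S,\,|J|\le q}c_J$, with numbers $c_J\ge0$ which do not depend on $S$. A uniformly random set $S$ of size $k$ contains a given $J$ with probability $\binom k{|J|}/\binom n{|J|}\ge(\theta/e)^q$. Averaging over such sets $S$,

$$\operatorname{ave}_S\sqrt{\det\Gamma_S}\ge\frac{\operatorname{ave}_S\det\Gamma_S}{\sqrt{\det\Gamma_n}}\ge(\theta/e)^q\sqrt{\det\Gamma_n}.$$

By exchangeability, $\mathbf E_y\sqrt{\det\Gamma_n}\le(e/\theta)^q\,\mathbf E_y\sqrt{\det\Gamma_k}$. Consequently

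$$\mathbf E\int A(y)^{-(n-k)}p_n(y)\,dy\le(e/\theta)^q\,\mathbf E\int p_k(y)\,dy=(e/\theta)^q.\tag{13}$$

For $z\in\mathbb R^q$, the Kullback–Leibler divergence of $p_n(\cdot-z)$ from $p_n$ is $z^\top\Gamma_nz=n\|f_z\|_n^2+\gamma\|z\|^2$. Jensen's inequality and $-\log A\ge1-A$ give

$$\log\int A^{-(n-k)}p_n\,dy\ge(n-k)\int(1-A(y))\,p_n(y-z)\,dy-n\|f_z\|_n^2-\gamma\|z\|^2.$$

Under $p_n(y-z)dy$ the variable $f_y(x)$ is normal with mean $f_z(x)$ and some variance $v$. Put $s=1/(1+2v)\in(0,1]$ and $t=\min(f_z(x)^2,\theta)$. The mean of $e^{-f_y(x)^2}$ is

$$\sqrt s\,e^{-sf_z(x)^2}\le\sqrt s\,e^{-st}\le e^{-t}\le1-(1-\theta)t.$$

The middle inequality holds because $\sqrt s\,e^{-st}$ increases on $(0,1]$ when $t\le1/2$.

Since $n-k\ge(1-\theta)n-q$, we obtain for all $z$

$$n(1-\theta)^2\int\min(f_z^2,\theta)\,d\mu-n\|f_z\|_n^2-\gamma\|z\|^2\le q+\log\int A^{-(n-k)}p_n\,dy.$$

Take the supremum over $z$, exponentiate and apply (13). Monotone convergence as $\gamma\downarrow0$ completes the proof. □

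**Proof of Theorem 2.** Let $a_\psi=\frac1n\sum_im(X_i)\psi(X_i)$ and $\xi_\psi=\hat a_\psi-a_\psi$. For a set $B$ of cubes write $|a|_B^2=\sum_{\psi\in\Psi_B}a_\psi^2$, and similarly for $\hat a$ and $\xi$. The index $\circ$ refers to $\Psi_\circ$, and $T^c$ is the set of cubes not in $T$.

A tree is determined by listing, node by node, which children are present. So there are at most $2^{K^dt}$ trees with $t$ nodes. As $v_P\ge9K^d$,

$$\sum_Te^{-v(T)}\le2.\tag{14}$$

*The empirical error.* Condition on the design and on $(u_j)$. By (A2) and orthonormality, any vector $\Xi$ of $q$ of the variables $\sqrt n\,\xi_\psi/\sigma$ satisfies $\mathbf Ee^{y^\top\Xi}\le e^{\|y\|^2/2}$. Integrating over $y\sim N(0,I/2)$ gives $\mathbf Ee^{\|\Xi\|^2/4}\le2^{q/2}$. By Theorem 1(b) and (14), the variable

$$W=\sup_T\Big\{\frac{n|\xi|_T^2}{4\sigma^2}-(\kappa+1)v(T)\Big\}\ge0$$

therefore satisfies $\mathbf Ee^W\le2$, and so $\mathbf EW\le1$. We take $c_1\ge32(\kappa+1)$. Then

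$$2|\xi|_T^2\le\frac\lambda{4n}(v(T)+W)\qquad\text{for all trees }T.\tag{15}$$

Fix a deterministic tree $T$. Both $\hat T\cup T$ and $\hat T\cap T$ are trees. Comparing them with $\hat T$ in (8) gives

$$|\hat a|^2_{T\setminus\hat T}\le\frac\lambda nv(T),\qquad|\hat a|^2_{\hat T\setminus T}\ge\frac\lambda n\big(v(\hat T)-v(T)\big).$$

It follows that

$$|a|^2_{T\setminus\hat T}\le\frac{2\lambda}nv(T)+2|\xi|_T^2,\qquad|a|^2_{\hat T\setminus T}\ge\frac\lambda{2n}\big(v(\hat T)-v(T)\big)-|\xi|^2_{\hat T}.$$

By Parseval's identity,

$$\|\tilde m_n-m\|_n^2=|\xi|_\circ^2+|\xi|_{\hat T}^2+|a|^2_{T^c}+|a|^2_{T\setminus\hat T}-|a|^2_{\hat T\setminus T}.$$

Inserting the two bounds and (15), we find

$$\|\tilde m_n-m\|_n^2+\frac\lambda{4n}v(\hat T)\le|a|_{T^c}^2+|\xi|_\circ^2+\frac\lambda n\big(3v(T)+W\big).$$

Now $\mathbf E|\xi|_\circ^2\le(M+1)^d\sigma^2/n$, and $\mathbf Ev(T)\le c|T|$ by Theorem 1(b). Hence

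$$\mathbf E\Big\{\|\tilde m_n-m\|_n^2+\frac\lambda{4n}v(\hat T)\Big\}\le\mathbf E|a|^2_{T^c}+c\lambda\frac{|T|+1}n.\tag{16}$$

*The passage to $L_2(\mu)$.* Condition on $(u_j)$ only, so that the weights are fixed. For a tree $T'$ put

$$\mathcal U_{T'}=\mathbb Rm+\mathcal P+\sum_j\sum_{P\in T'\cap\mathcal Q_j}\mathbf 1_{P^*}U_{j+1}.$$

By Theorem 1, $\tilde m_n-m\in\mathcal U_{\hat T}$ and $\dim\mathcal U_{T'}\le c(v(T')+1)$.

The space $\mathcal U_{T'}$ depends on the design, but it has few possible values. The set $I_Q\subseteq\{0,\dots,N_Q-1\}$ determines $\beta_Q$ and $R_Q$, since it is a singleton exactly when $Q$ is poor. For $P\in T'\cap\mathcal Q_j$, (4) shows that $U_{j+1}|_{P^*}$ is determined by the sets $I_Q$ of the cubes $Q$ of levels $1,\dots,j+1$ with $\tilde Q\cap P^*\neq\emptyset$.

Each such $Q$ belongs to $\mathcal N(P')$, where $P'$ is $P$ or an ancestor of $P$, so that $P'\in T'$. Hence $\mathcal U_{T'}$ ranges over a family $\mathfrak F_{T'}$ which does not depend on the data and satisfies

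$$\log_2|\mathfrak F_{T'}|\le\sum_{P\in T'}\sum_{Q\in\mathcal N(P)}N_Q=(4K)^d\kappa\,v(T').$$

Apply Lemma 2 with $B=3L$ and $(1-\theta)^{-2}=1+\epsilon$. By (14), there is $c'=c'(d,M,\eta,\epsilon)\ge1$ such that

$$W'=\sup_{T'}\max_{\mathcal F\in\mathfrak F_{T'}}\big\{\Lambda(\mathcal F)-c'(v(T')+1)\big\}$$

satisfies $\mathbf Ee^{W'}\le2$, and so $\mathbf EW'\le1$.

By (A3) and the choice of $\phi$, we have $|m_n-m|\le\min(|\tilde m_n-m|,3L)$. Therefore

$$\frac1{1+\epsilon}\int|m_n-m|^2d\mu\le\|\tilde m_n-m\|_n^2+\frac{9L^2}{\theta n}\big(c'v(\hat T)+c'+W'\big).$$

We also take $c_1\ge36c'/\theta$. Then (16) yields, for every deterministic tree $T$,

$$\mathbf E\int|m_n-m|^2d\mu\le(1+\epsilon)\,\mathbf E|a|^2_{T^c}+c\lambda\frac{|T|+1}n.\tag{17}$$

*Proof of (10).* Every cube of $T^c$ is contained in exactly one $P\in\partial T$. The basis functions attached to cubes contained in $P$ vanish outside $P^*$ and are orthogonal to $\mathcal P$. For any fixed polynomials $f_P\in\mathcal P$, Bessel's inequality gives

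$$|a|^2_{T^c}\le\sum_{P\in\partial T}\int_{P^*}|f_P-m|^2d\mu_n.$$

Take expectations and use (17).

*Proof of (9).* Let $\pi\in\Pi$ and $f\in\mathcal S\circ\pi$. Call a cube *split* if it is not contained in a cell of $\pi$. There are fewer than $|\pi|$ split cubes. Let $T$ consist of all $P$ for which $P^*$ contains a split cube of the level of $P$. Ancestors of split cubes are split, so $T$ is a tree, and $|T|+1\le9^d|\pi|$.

Let $P\in\mathcal Q_j\setminus T$. Then $f$ agrees with an element of $\mathcal P$ on each cube of level $j$ in the box $P^*$. Extend $f|_{P^*}$ to $\Omega$ by using, on each $Q\in\mathcal Q_j$, the polynomial of the cube of $P^*$ which is nearest to $Q$ in every coordinate.

Two cubes with a common face receive either the same polynomial, or two polynomials which join in $C^r$ across the same hyperplane inside $P^*$. In the second case they join in $C^r$ along the whole hyperplane. So the extension belongs to $S_j$, and by Theorem 1(a) the function $f$ is orthogonal to $\Psi_P$.

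Bessel's inequality now gives $|a|^2_{T^c}\le\|f-m\|_n^2$. The expectation of the right-hand side is $\int|f-m|^2d\mu$, and (9) follows from (17). □

### 4.4 Proof of Corollary 2

In this proof constants may also depend on the distribution. Let $j$ be minimal with $h:=h_j\le n^{-1/(2p+d)}$.

We first bound the depth of $\hat T$. For $P\in\mathcal Q_j$ let $B$ be the set of cubes of $\hat T$ contained in $P$. Removing $B$ from $\hat T$ leaves a tree, so (8) gives

$$\lambda v(B)\le n|\hat a|_B^2\le2n|a|_B^2+2n|\xi|_B^2.$$

With probability tending to one, two bounds hold for all $P\in\mathcal Q_j$. First, $\mu_n(P^*)\le ch^d$ by Bernstein's inequality. As in the proof of (10), this implies $n|a|_B^2\le cnh^{2p+d}\le c$. Second,

$$2n|\xi|_B^2\le\lambda v(B)/4+16\sigma^2\log n.$$

This follows from the bound $\mathbf Ee^W\le2$, applied to trees rooted at $P$, and a union bound over the $O(n)$ cubes $P$.

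Thus $|B|\le v(B)\le(c+22\sigma^2\log n)/\lambda$, which is at most $\eta j$ if $\lambda$ and $n$ are large. On this event all cubes of $\hat T$ have level at most $(1+\eta)j$.

By Theorem 1(b) and (c), $\tilde m_n$ then lies in a deterministic space $\mathcal H$. It consists of all piecewise polynomials of degree $O(\log n)$ on a dyadic grid of mesh $\tau\asymp h^{(1+\eta)^2}/\log^2n$. Expansion in Legendre polynomials on each cell shows that

$$\|f\|_\infty^2\le H\int f^2d\mu\quad(f\in\mathcal H),\qquad H=c\tau^{-d}\log^{2d}n.$$

By Theorem 1 of Cohen, Davenport and Leviatan (2013), such an inequality implies that $\int f^2d\mu\le2\|f\|_n^2$ for all $f\in\mathcal H$, outside an event of probability at most $2\dim(\mathcal H)e^{-c_0n/H}$. Here $c_0>0$ is an absolute constant. This probability tends to zero because $(1+\eta)^2d<2p+d$.

Let $t\in\mathcal H$ be the piecewise Taylor polynomial of $m$ on $\mathcal Q_j$. On each cube, $|\partial^\alpha(t-m)|\le ch^{p-|\alpha|}$ for $|\alpha|<p$. Applying (16) with the tree of all cubes of level below $j$ gives $\|\tilde m_n-t\|_n^2=O_{\mathbf P}(h^{2p})$. Hence $\int|\tilde m_n-t|^2dx=O_{\mathbf P}(h^{2p})$.

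For polynomials of degree $k$ on an interval of length $\tau$, the $L_2$ form of Markov's inequality reads $\|f'\|_2\le ck^2\tau^{-1}\|f\|_2$. Applying it to $\tilde m_n-t$ on each cell, we conclude that

$$\int_\Omega|\partial^\alpha\tilde m_n-\partial^\alpha m|^2dx=O_{\mathbf P}\big((\tau^{-1}\log^2n)^{2|\alpha|}h^{2p}\big),$$

which is the assertion. □
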